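# How much help is enough? A sharp threshold for ω-regular Joker games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Joker games of van den Bos and Stoelinga, Player 1 may spend a Joker to dictate the result of one round of a finite concurrent game. Their main theorem computes the least number of Jokers needed to reach a goal. We extend it to all ω-regular objectives and to arbitrary sets of permitted Jokers. Infinitely many Jokers may now be needed, and we determine how fast their number must grow. Every state from which Player 1 wins almost surely with unlimited Jokers has a computable rational exponent $\alpha\in[0,1]$. For positive nondecreasing $f$, she can win almost surely with $O(f(T))$ Jokers in the first $T$ rounds if $f(T)/T^\alpha\to\infty$, and she cannot if $\liminf f(T)/T^\alpha=0$. Her optimal winning probability is constant and algebraic between finitely many rational exponents. Every rational in $(0,1)$ occurs as $\alpha$. If all Jokers are permitted, then $\alpha$ is $0$ or $1$ and is computable in polynomial time.

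## 1. Introduction

**Counting help.** When Player 1 has no winning strategy, one can ask how much cooperation she lacks. Van den Bos and Stoelinga [BS25] measure this in *Jokers*: moves in which she also chooses the opponent's action and the next state. Their main result [BS25, Theorem 4.7] identifies the least number of Jokers with a rank in an attractor construction. They also treat randomized strategies, and they name the connection with ω-regular games as future work.

Their setting makes two assumptions: the objective is reachability, and every move is available as a Joker. Together these guarantee that boundedly many Jokers are enough whenever winning is possible. A controller that runs forever may need help again and again, however, and its environment may offer only certain kinds of help. The rank is then often infinite. It no longer separates a game that needs help in every round from one that needs it extremely rarely.

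**Approach.** We drop both assumptions and study the number $J_T$ of Jokers played in the first $T$ rounds. A positive nondecreasing function $f$ *suffices* if Player 1 can ensure, with probability 1, that she wins and that $J_T=O(f(T))$. Our main theorem says that the sufficient functions, if there are any, have a sharp threshold at a rational power of $T$. For example, if $\log T$ suffices, then so does every unbounded $f$. If $\sqrt T\log T$ suffices, then so does $\sqrt T\log\log T$.

**Contributions.** For finite concurrent games with ω-regular objectives we prove the following.

1. The least bound on the total number of Jokers equals a Joker rank, for sure and for almost-sure winning (Theorem 4.3). This short argument contains the theorem of [BS25].
2. The optimal winning probability is constant and algebraic between finitely many computable rational growth exponents (Theorem 5.2).
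3. Almost-sure winning, where it is possible, has a threshold $T^\alpha$ with computable rational $\alpha$ (Theorem 5.3). The threshold is exact up to an arbitrarily slowly growing factor.
4. With restricted Jokers, all rational exponents in $(0,1)$ occur (Theorem 6.1). With the unrestricted Jokers of [BS25], none of them does, and the exponent is computable in polynomial time from a parity game (Theorem 6.2).

Items 2 and 3 are the main results.

**Paper organization.** Section 2 reviews earlier work. Sections 3 and 4 introduce the games and the rank. Section 5 states the threshold theorems, Section 6 determines the possible exponents, and Section 7 concludes. All proofs are in the appendix.

## 2. Related work

**Resilience.** A disturbance is a Joker played against the controller. Neider, Weinert and Zimmermann [NWZ20], extending [DNT16], compute how many disturbances a controller tolerates in turn-based ω-regular games. Theorem 4.3 adapts their layering, and that of [BS25], to concurrent parity games. They do not distinguish different rates of infinitely many disturbances. Grover et al. [GZC+26] do, using long-run frequency, for turn-based stochastic games with safety and reachability objectives. Frequency gives all sublinear rates the value 0, and it is these rates that we separate.

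**Mean payoff.** Chatterjee and Ibsen-Jensen [CI15] decide whether a cost frequency of 0 can be ensured almost surely in a concurrent game. Chatterjee, Henzinger and Jurdziński [CHJ05] solve turn-based mean-payoff parity games. From them we take the idea of alternating long periods of saving with attempts at the parity objective.

**Stochastic games.** Bewley and Kohlberg [BK76] use Tarski's principle to expand discounted values in fractional powers of the discount rate. Our exponents are rational for the same reason. Their expansion concerns the expected cost at each fixed discount rate. We need a single strategy that bounds the cost along the play at all horizons and also meets a parity objective. Adapting a discount rate to the observed costs is the method of Mertens and Neyman [MN81]. Our rule for doing so is modelled on Hardy's inequality, and it avoids any logarithmic loss.

**Concurrent parity games.** Without Jokers, these games are solved qualitatively in [dAH00] and quantitatively in [dAM04]. Our induction uses one-dimensional fixed points in the manner of Karelović and Zielonka [KZ15]. We pass from high probability to probability 1 with the reset technique of Gimbert and Horn [GH08].

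## 3. Concurrent games

We use the games of [BS25], with priorities in place of goal states.

**Definition 3.1.** A *concurrent game* $G$ consists of:

- a finite set $Q$ of states, with priorities $\mathrm{pr}:Q\to\mathbb N$;
- finite nonempty action sets $\Gamma_1(q)$ and $\Gamma_2(q)$ for every state $q$;
- a nonempty set $\mathit{Moves}(q,a,x)\subseteq Q$ for all $a\in\Gamma_1(q)$ and $x\in\Gamma_2(q)$.

An *edge* is a pair $(q,q')$ with $q'\in\mathit{Moves}(q,a,x)$ for some $a,x$.

In round $t=0,1,\dots$, Players 1 and 2 simultaneously choose actions $a_t$ and $x_t$ at the current state $q_t$. Player 3 sees both and chooses $q_{t+1}\in\mathit{Moves}(q_t,a_t,x_t)$. The resulting play is *winning* if the highest priority that occurs infinitely often is even. We write $\Phi$ for the set of winning plays.

Strategies may be randomized and may depend on the whole history. An *opponent* is a pair of strategies for Players 2 and 3. An *outcome* of a Player 1 strategy $\sigma$ is a play in which each of her actions has positive probability under $\sigma$. The strategy wins *surely* if all its outcomes are in $\Phi$. It wins *almost surely* if $\Phi$ has probability 1 against every opponent.

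Every ω-regular objective takes this form after a product with a deterministic parity automaton. For reachability of $R$, make $R$ absorbing with priority 2 and give all other states priority 1.

## 4. Joker games

### 4.1 Permitted Jokers

The only effect of a Joker is to select an edge. We can therefore describe the available help by a set of edges.

**Definition 4.1.** Let $D$ be a set of edges. In the *Joker game* $G^D$, Player 1 has an additional action at $q$ for every $(q,q')\in D$. This *Joker* leads to $q'$ whatever Player 2 does. The game is *unrestricted* if $D$ contains all edges.

Put $j(a)=1$ for Jokers and $j(a)=0$ for ordinary actions. Write $j_t=j(a_t)$ and $J_T=\sum_{t<T}j_t$.

Let $\mathit{Cost}(q)$ be the least $k$ such that Player 1 wins surely from $q$ with at most $k$ Jokers in every outcome, or $\infty$ if there is no such $k$. Define $\mathit{pCost}(q)$ likewise for almost-sure winning.

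### 4.2 Joker ranks

Let $\mathit{Pre}_D(X)$ be the set of states with an edge of $D$ into $X$. Let $\mathit{Win}(X)$ be the set of states from which Player 1 can ensure, surely and without Jokers, that the play is winning or visits $X$.

**Definition 4.2.** Put
$$\mathit{JAttr}^0=\mathit{Win}(\emptyset),\qquad \mathit{JAttr}^{k+1}=\mathit{Win}\big(\mathit{JAttr}^k\cup \mathit{Pre}_D(\mathit{JAttr}^k)\big),$$
and $\mathit{JRank}(q)=\min\{k: q\in\mathit{JAttr}^k\}$, with $\min\emptyset=\infty$. Replacing "surely" by "almost surely" in $\mathit{Win}$ defines $\mathit{pJRank}$.

For unrestricted reachability games, $\mathit{JRank}$ is the rank of [BS25].

**Theorem 4.3.** *In every Joker game, $\mathit{Cost}=\mathit{JRank}$ and $\mathit{pCost}=\mathit{pJRank}$.*

*Proof in Appendix A.1.*

Two examples show what an infinite rank can conceal.

**Example 4.4.** Take an unrestricted game with two states, of priorities 1 and 2, in which Player 2 always chooses the next state. Player 1 needs infinitely many Jokers, but she can space them as widely as she likes.

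**Example 4.5.** This is a repeated form of hide-or-run [dAHK07]. At $z_1$, Player 1 waits or throws, and Player 2 hides or runs. The pair (wait, hide) stays at $z_1$. The pair (throw, run) leads to a winning sink $z_2$. The other two pairs lead to $z_0$, where Player 2 chooses between $z_1$ and a losing sink. The only permitted Joker leads from $z_0$ to $z_1$. Both ranks of $z_1$ are infinite. We will see that the help needed grows like $\sqrt T$.

## 5. Growth of the number of Jokers

**Definition 5.1.** A *budget* is a nondecreasing function $f:\{1,2,\dots\}\to(0,\infty)$. Let $\Phi_f$ be the set of winning plays with $\sup_T J_T/f(T)<\infty$. The budget *suffices* at $q$ if some Player 1 strategy from $q$ gives $\Phi_f$ probability 1 against every opponent.

### 5.1 Winning probabilities

In $\Phi_f$, the constant factor may depend on the play. The next theorem shows that, away from finitely many exponents, this freedom does not raise the value. Player 1 does just as well with a bound that holds in every outcome.

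**Theorem 5.2.** *For every Joker game one can compute rationals $0=\alpha_0<\dots<\alpha_m=1$ and vectors $v_0,\dots,v_{m-1}\in[0,1]^Q$ of algebraic numbers such that the following holds for all $i<m$, budgets $f$, initial states $q$ and $\varepsilon>0$.*

1. *Suppose $f(T)/T^{\alpha_i}\to\infty$. Then there are a constant $C$ and a Player 1 strategy that wins with probability at least $v_i(q)-\varepsilon$ against every opponent, and whose outcomes all satisfy $J_T\le C+f(T)$ for all $T$.*
2. *Suppose $\liminf_T f(T)/T^{\alpha_{i+1}}=0$. Then some opponent holds the probability of $\Phi_f$ to at most $v_i(q)+\varepsilon$ against every Player 1 strategy.*

*Proof in Appendix A.2.*

The intuition is that Player 1 must be able to *wait*: to preserve her winning probability for arbitrarily long while spending few Jokers. We express this by potentials that pay $u$ for each Joker and may leak $\lambda$ in each round. If $u$ can be of order $\lambda^\alpha$, she can wait $T$ rounds with $O(T^\alpha)$ Jokers. A slightly larger budget then lets her save up for each new attempt at the parity objective. If no good potentials exist, the opponent can lower her winning probability or force ever larger bursts of Jokers.

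### 5.2 The Joker exponent

For almost-sure winning, a single exponent per state remains.

**Theorem 5.3.** *For every Joker game and state $q$ one can compute $\mathit{JExp}(q)\in(\mathbb Q\cap[0,1])\cup\{\infty\}$ with the following properties. If $\mathit{JExp}(q)=\infty$, Player 1 cannot win almost surely from $q$, however many Jokers she plays. If $\mathit{JExp}(q)=\alpha\le1$, then:*

1. *every budget $f$ with $f(T)/T^\alpha\to\infty$ suffices at $q$;*
2. *no budget $f$ with $\liminf_T f(T)/T^\alpha=0$ suffices at $q$.*

*Proof in Appendix A.3.*

The exponent alone cannot decide whether $T^\alpha$ itself suffices. It does not suffice in Example 4.4, where $\alpha=0$. It does suffice in the games of the next theorem.

## 6. Possible exponents

### 6.1 Restricted Jokers

Stacking larger versions of Example 4.5 produces every fractional exponent. The example itself is the case $\alpha=1/2$.

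**Theorem 6.1.** *For every rational $\alpha\in(0,1)$ there is a Joker game with a safety objective and one permitted Joker, with a state at which $f$ suffices if and only if $\liminf_T f(T)/T^\alpha>0$.*

*Proof in Appendix A.4.*

### 6.2 Unrestricted Jokers

If Example 4.5 were unrestricted, Player 1 would jump straight to the winning sink. Such shortcuts rule out fractional exponents in general.

Call a state *good* if it lies on a closed walk, of positive length, whose highest priority is even. Let $\mathit{CPre}(X)$ be the set of states with an ordinary action all of whose possible successors lie in $X$. Let $Z$ be the largest set of good states with $Z\subseteq\mathit{CPre}(Z)$.

**Theorem 6.2.** *Let $q$ be a state of an unrestricted Joker game.*

1. *If some path leads from $q$ to $Z$, then for every unbounded budget $f$, Player 1 wins surely from $q$ with a deterministic strategy that keeps $J_T\le|Q|+f(T)$ for all $T$.*
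2. *If some path leads from $q$ to a good state, but none to $Z$, then $f$ suffices at $q$ if and only if $\liminf_T f(T)/T>0$.*
3. *Otherwise no play from $q$ is winning.*

*Accordingly, $\mathit{JExp}(q)$ is $0$, $1$ or $\infty$, and it is computable in polynomial time.*

*Proof in Appendix A.5.*

## 7. Conclusions

For ω-regular objectives, the Joker rank gives the help needed when that help is bounded. Beyond it, the help needed for almost-sure winning has a threshold at a computable rational power of time.

Two questions remain open. For $0<\alpha<1$, Theorem 5.3 does not settle the budgets with $0<\liminf f(T)/T^\alpha<\infty$. Also, our algorithm for restricted Jokers uses quantifier elimination over the reals, and we do not know the complexity of computing the exponent.

## Appendix A. Proofs

### A.1 Proof of Theorem 4.3

The proof is the same for both modes of winning. We show by induction that Player 1 wins from $q$ with at most $k$ Jokers if and only if $q\in\mathit{JAttr}^k$. For $k=0$ this is the definition.

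Put $X=\mathit{JAttr}^k\cup\mathit{Pre}_D(\mathit{JAttr}^k)$. From $q\in\mathit{Win}(X)$, she follows a witnessing strategy until $X$ is visited. She then enters $\mathit{JAttr}^k$ with at most one Joker and applies the induction hypothesis. This wins, since $\Phi$ ignores finite prefixes.

Conversely, let $\sigma$ win from $q$ with at most $k+1$ Jokers. Suppose an outcome plays its first Joker along $(q',q'')$. The prefix ending with that Joker has positive probability against some opponent. Hence the rest of $\sigma$ wins from $q''$, with at most $k$ Jokers. So $q''\in\mathit{JAttr}^k$ and $q'\in X$. Thus $\sigma$ plays no Joker before visiting $X$, and $q\in\mathit{Win}(X)$. ∎

### A.2 Proof of Theorem 5.2

We use two standard facts about the ordered field of reals [BCR98].

- **(F1)** Quantifiers can be eliminated effectively from first-order formulas.
- **(F2)** A bounded semialgebraic function $\varphi:(0,1)\to\mathbb R$ is monotone near $0$. Either it is constant near $0$, or $\varphi(\lambda)-\varphi(0^+)\sim c\lambda^\nu$ for some $c\ne0$ and rational $\nu>0$.

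Up to and including Proposition A.5, we use only that each Player 1 action has a mark $j(a)\in\{0,1\}$. In particular, a state may offer only Jokers.

Removing the first $t$ rounds of a play changes each $J_T$ by at most $t$. Since $f\ge f(1)>0$, the set $\Phi_f$ therefore ignores finite prefixes.

**Stopped games.** An *exit function* $w$ assigns numbers in $[0,1]$ to some edges. The other edges are *live*. In the game $G_w$, the play stops once it traverses an edge $e\in\operatorname{dom}w$, and the *payoff* is $w(e)$. A play that never stops has payoff 1 if it is in $\Phi$, and 0 otherwise.

For a budget $g$, the *$g$-payoff* is defined in the same way with $\Phi_g$ in place of $\Phi$. Let $V^w_g(q)$ be the infimum over opponents of the supremum over Player 1 strategies of the expected $g$-payoff from $q$. A play *obeys* a function $b$ if $J_T\le b(T)$ for all $T\ge1$ up to and including the stop.

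**Potentials.** For $h\in\mathbb R^Q$, let $h^w(q,q')$ be $w(q,q')$ if this is defined, and $h(q')$ otherwise. For $u\ge0$ put
$$\mathit{Step}_uh(q)=\max_\xi\min_{x}\sum_a\xi(a)\Big(\min_{q'\in\mathit{Moves}(q,a,x)}h^w(q,q')-u\,j(a)\Big),$$
where $\xi$ ranges over distributions on Player 1's actions at $q$. Consider one round from $q$. By the minimax theorem, Player 1 can make the expectation of $h^w(q,q')-uj(a)$ at least $\mathit{Step}_uh(q)$, and the opponent can make it at most that.

Fix $w$ and $Y\in[0,1]^Q$, and let $\lambda>0$. A *$(\lambda,u)$-potential* is a vector $h$ with $0\le h\le Y$ and
$$\mathit{Step}_uh(q)\ge h(q)-\lambda\quad\text{whenever }h(q)>0.\tag{1}$$
Equivalently, $h\ge0$ and $h\le F(h)$ for the monotone map $F(h)=\min(Y,\max(0,\lambda+\mathit{Step}_uh))$. By the Knaster–Tarski theorem there is a greatest potential $h_{\lambda,u}$, and it is a fixed point of $F$. Hence
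$$\mathit{Step}_uh_{\lambda,u}(q)\le h_{\lambda,u}(q)-\lambda\quad\text{whenever }h_{\lambda,u}(q)<Y(q).\tag{2}$$
The vector $h_{\lambda,u}$ is nonincreasing in $u$. For each fixed $\operatorname{dom}w$, it is a first-order definable function of $(w,Y,\lambda,u)$.

For rational $\alpha$, call $Y$ *$\alpha$-sustainable* for $w$ if for every $\varepsilon>0$ there is $c>0$ with $h_{\lambda,c\lambda^\alpha}\ge Y-\varepsilon$ for all sufficiently small $\lambda$. This is also a first-order condition.

**Lemma A.1.** *From the game one can compute an integer $N\ge1$ with the following property. Let $0\le\alpha<\beta\le1$ be rationals with no fraction of denominator at most $N$ strictly between them. Let $w$ and $Y$ be arbitrary, and suppose there are sequences with*
$$\lambda_k\to0,\qquad u_k/\lambda_k^\beta\to\infty,\qquad h_{\lambda_k,u_k}\to Y.\tag{3}$$
*Then $Y$ is $\alpha$-sustainable for $w$.*

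*Proof.* Put $\mu(\lambda)=\sup\big(\{0\}\cup\{u\in[0,1]:h_{\lambda,u}\ge Y-\varepsilon\}\big)$. By (F1), for each of the finitely many domains of $w$, we can express $u=\mu(\lambda)$ by a quantifier-free formula in $(w,Y,\varepsilon,\lambda,u)$. Let $N$ bound the degrees of all polynomials in these formulas.

Now fix $w$, $Y$ and $\varepsilon>0$. By (3), $\mu(\lambda_k)\ge\min(1,u_k)$ for large $k$, so $\mu(\lambda_k)/\lambda_k^\beta\to\infty$. By (F2), $\mu(\lambda)\sim c\lambda^\nu$ with $c>0$ and $0\le\nu<\beta$.

Substitute $w,Y,\varepsilon$ into the formula. Every point of the graph of $\mu$ is a zero of one of the resulting nonzero polynomials in $(\lambda,u)$. Otherwise all signs would be constant near that point, and the graph would contain an open set.

So one nonzero polynomial vanishes at $(\lambda,\mu(\lambda))$ along a sequence $\lambda\to0$. Two of its monomials $\lambda^iu^l$ have the same value of $i+l\nu$, as otherwise one monomial would dominate. Hence $\nu$ has denominator at most $N$, and so $\nu\le\alpha$. It follows that $\mu(\lambda)>\frac c2\lambda^\alpha$ for small $\lambda$. Monotonicity in $u$ finishes the proof. ∎

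The next lemma supplies the opponent's strategy.

**Lemma A.2.** *Let $0<\beta\le1$, let $g$ be a budget with $\liminf g(T)/T^\beta=0$, and let $Y=V_g^w$. Then there are sequences satisfying (3).*

*Proof.* Choose increasing integers $T_k$ with $r_k=(T_k^\beta/g(T_k))^{1/4}\to\infty$. Put
$$\lambda_k=r_k/T_k,\qquad m_k=\lceil r_kg(T_k)\rceil,\qquad u_k=1/(r_km_k).$$
Since $g\ge g(1)>0$, we have $\lambda_k\to0$. For large $k$ we also have $m_k\le2r_kg(T_k)$, so $u_k/\lambda_k^\beta\ge r_k^{2-\beta}/2\to\infty$. Pass to a subsequence on which $h_k:=h_{\lambda_k,u_k}$ converges to some $h\le Y$. It remains to show $Y\le h$.

Fix $\delta\in(0,\frac12)$ and an initial state $q$. Thin out the sequence, indexed by $k\ge1$, so that $\sum_k\|h_k-h\|_\infty\le\delta$ and $\sum_k1/r_k\le\delta$.

The opponent plays in phases. Phase $k$ ends once $m_k$ Jokers have been played in it. In a round $t$ of phase $k$ he acts as follows.

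- If $h_k(q_t)=Y(q_t)$, he *switches* for good to a strategy that holds the expected $g$-payoff to at most $Y(q_t)+\delta$.
- Otherwise he uses the one-round strategy provided by (2). Call such a round *active*.

Let $X_t=h_k(q_t)$, where $k$ is the phase of round $t$. After a switch, keep $X_t$ constant. If the play stops before any switch, let $X_t$ be the payoff from then on. Thus $X_t\in[0,1]$ and $X_0\le h(q)+\delta$.

In an active round of phase $k$, the conditional expectation of $X_{t+1}-X_t-u_kj_t$ is at most $-\lambda_k$, apart from a possible change from $h_k$ to $h_{k+1}$. Along any play these changes total at most $2\delta$. The terms $u_kj_t$ total at most $\sum_ku_km_k\le\delta$. Let $L_k$ be the number of active rounds in phase $k$. Against any Player 1 strategy, summation gives
$$\mathbb E X_t\le h(q)+4\delta\quad\text{for all }t,\qquad \mathbb E\sum_k\lambda_kL_k\le1+4\delta .$$
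So, almost surely, every $L_k$ is finite and $L_k\le T_k/r_k$ for all but finitely many $k$.

Consider such a play on which there is neither a stop nor a switch. All its phases are completed, and for large $k$, phase $k$ ends within $O(1)+\delta T_k\le T_k$ rounds. Hence $J_{T_k}\ge r_kg(T_k)$ for large $k$, and the $g$-payoff is 0.

At a stop or a switch, $X_t$ takes its final value, and the conditional expected $g$-payoff exceeds that value by at most $\delta$. By Fatou's lemma, the expected $g$-payoff is at most $\mathbb E\liminf X_t+\delta\le h(q)+5\delta$. So $Y(q)\le h(q)+5\delta$, and $\delta$ was arbitrary. ∎

Player 1 will vary $\lambda$ during the play, so that the total leak is small compared with what the potential pays for her Jokers. For $i\ge0$, *block $i$* consists of the $2^i$ rounds $t$ with $2^i\le t+1<2^{i+1}$.

**Lemma A.3.** *Let $0\le\alpha<1$ and $c,\delta>0$. There are a constant $K$ and a rule that determines $\lambda_t>0$ from $j_0,\dots,j_{t-1}$ with the following properties. For every 0–1 sequence $(j_t)$ and every $T\ge1$, writing $S_T=\sum_{t<T}\lambda_t^\alpha j_t$:*

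- *(a) within block $i$, $\lambda_t$ is nondecreasing and at most $\delta2^{-i}$;*
- *(b) $\sum_{t<T}\lambda_t\le\frac c2S_T+\delta$;*
- *(c) $J_T\le K(1+S_T)T^\alpha$.*

*Proof.* If $\alpha=0$, then $S_T=J_T$, and we take $\lambda_t=\delta4^{-i}/2$ in block $i$.

Let $\alpha>0$ and $p=1/(1-\alpha)$, so that $p\alpha=p-1$. Choose $\theta\in(0,1)$ with
$$\theta\le\delta,\qquad 2^pp\,\theta\le c/2,\qquad(2\theta)^p\sum_{i\ge0}2^{-i\alpha}\le\delta .$$
In a block of length $n$ in which $l$ Jokers have been played so far, take
$$\lambda_t=\frac{\theta^p}{n}\min\Big(1,\frac{l+1}{n^\alpha}\Big)^p .$$
This satisfies (a).

Consider the part of this block before time $T$. Suppose it contains $zn^\alpha$ Jokers and contributes $S$ to $S_T$. Then
$$S=\frac{\theta^{p-1}}{n^\alpha}\sum_{l=1}^{zn^\alpha}\min\Big(1,\frac l{n^\alpha}\Big)^{p-1}\ge\theta^{p-1}\int_0^z\min(1,y)^{p-1}\,dy\ge\frac{\theta^{p-1}}p\min(z,z^p).$$
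The sum of the $\lambda_t$ over this part is at most
$$\theta^p\big(\min(1,z)+n^{-\alpha}\big)^p\le(2\theta)^p\big(\min(z,z^p)+n^{-\alpha}\big)\le\tfrac c2S+(2\theta)^pn^{-\alpha}.$$
Summing over the blocks gives (b).

Finally, $z\le1+\min(z,z^p)\le1+p\,\theta^{1-p}S_T$. Summing $zn^\alpha$ over the block lengths $n=2^i\le T$ gives (c). ∎

Let $Y_T$ be the payoff if the play stops within $T$ rounds, and $Y(q_T)$ otherwise. It is essential that the constant in the next lemma does not depend on $T$.

**Lemma A.4.** *Let $\alpha\in[0,1)$ be rational, let $Y$ be $\alpha$-sustainable for $w$, and let $\varepsilon>0$. There are a constant $C$ and a Player 1 strategy such that, for every initial state $q$, every opponent and every $T$,*
$$\mathbb E\big[Y_T\cdot\mathbf 1(\text{the first $T$ rounds obey }t\mapsto Ct^\alpha)\big]\ge Y(q)-\varepsilon .$$

*Proof.* It is enough to prove the bound with $4\varepsilon$, for $\varepsilon\le1$. Choose $c$ such that $h_\lambda:=h_{\lambda,c\lambda^\alpha}\ge Y-\varepsilon$ for small $\lambda$. By (F2), there are $\gamma,\delta>0$ such that on $(0,\delta]$ this inequality holds, every coordinate of $h_\lambda$ is monotone, and $\|h_\lambda-h_{0^+}\|_\infty\le\lambda^\gamma$.

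Decrease $\delta$ until $\delta\le\varepsilon$ and $2|Q|\sum_i(\delta2^{-i})^\gamma\le\varepsilon$, and take $\lambda_t$ from Lemma A.3. By (a), each coordinate of $h_{\lambda_t}$ moves monotonically away from its limit within a block. So on every play
$$\sum_t\|h_{\lambda_{t+1}}-h_{\lambda_t}\|_\infty\le\varepsilon.\tag{4}$$

Let $\zeta$ be the first time $t$ at which the play has stopped or $h_{\lambda_t}(q_t)=0$. In each round $t<\zeta$, Player 1 uses the distribution provided by (1) for $h_{\lambda_t}$. Afterwards she plays arbitrarily.

Put $X_t=h_{\lambda_t}(q_t)$ for $t<\zeta$. For $t\ge\zeta$, let $X_t$ be the payoff if the play stopped at $\zeta$, and 0 otherwise. By (1), (4) and (b),
$$\mathbb EX_T\ge X_0+\mathbb E\Big[cS_{T\wedge\zeta}-\sum_{t<T\wedge\zeta}\lambda_t\Big]-\varepsilon\ge Y(q)-3\varepsilon+\tfrac c2\,\mathbb ES_{T\wedge\zeta}.$$
Hence $\mathbb EX_T\ge Y(q)-3\varepsilon$ and $\mathbb ES_{T\wedge\zeta}\le8/c$. By Markov's inequality, $S_{T\wedge\zeta}\le8/(c\varepsilon)$ with probability at least $1-\varepsilon$.

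Suppose that this bound holds and that $X_T>0$. Then either $\zeta>T$ or the play stopped at $\zeta$. In both cases $X_T\le Y_T$, and by (c) the first $T$ rounds obey $Ct^\alpha$ with $C=K(1+8/(c\varepsilon))$. Since $X_T\le1$, the claim follows. ∎

We now bring in the parity objective. Fix $\alpha<\beta$ as in Lemma A.1. Call $v\in[0,1]^Q$ *secured* in $G_w$ if, for every budget $f$ with $f(T)/T^\alpha\to\infty$ and every $\varepsilon>0$, there are $C\ge0$ and a strategy with
$$\mathbb E\big[\text{payoff}\cdot\mathbf 1(\text{the play obeys }C+f)\big]\ge v(q)-\varepsilon$$
for every initial state $q$ and every opponent.

As $Q$ is finite, limits and pointwise suprema of secured vectors are secured. We also use a simple consequence of the monotonicity of budgets. If a play is cut into segments, and segment $i$ obeys $C_i+f_i$ on its own clock, then $J_T\le\sum_i(C_i+f_i(T))$, where the sum is over the segments begun before time $T$.

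**Proposition A.5.** *For every exit function $w$ there is a vector $v^w$ such that:*

- *(i) $v^w$ is secured in $G_w$;*
- *(ii) $V^w_g\le v^w$ for every budget $g$ with $\liminf g(T)/T^\beta=0$.*

*For each domain of $w$ one can compute a first-order formula defining $w\mapsto v^w$.*

*Proof.* We use induction on the number of live edges. If there are none, the game lasts one round, and $v^w=\mathit{Step}_0\,0$ works with $C=1$.

Otherwise choose a live edge $e=(r,s)$ with $\mathrm{pr}(r)$ maximal. A play that never stops and traverses $e$ infinitely often is winning exactly if $\mathrm{pr}(r)$ is even.

Let $w[y]$ extend $w$ by $e\mapsto y$. The induction hypothesis, applied with $f=g=T^{(\alpha+\beta)/2}$, gives $v^{w[y]}=V^{w[y]}_g$ for this $g$. Hence $v^{w[y]}$ is nondecreasing and 1-Lipschitz in $y$. Both definitions of $v^w$ below are first-order.

**Case 1: $\mathrm{pr}(r)$ is odd.** Let $y^*$ be the least $y\in[0,1]$ with $v^{w[y]}(s)\le y$, and put $v^w=v^{w[y^*]}$.

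(i) The sequence $y_0=0$, $y_{k+1}=v^{w[y_k]}(s)$ increases to $y^*$. So it is enough to show that each $v^{w[y_k]}$ is secured in $G_w$. For $k=0$, use the strategy for $G_{w[0]}$ and continue arbitrarily after $e$. For $k+1$, use the strategy for $G_{w[y_{k+1}]}$ until $e$ is traversed. Then use the strategy for $k$, which secures $y_{k+1}$ from $s$. Give each of the two segments budget $f/2$ and error $\varepsilon/2$.

(ii) After the $i$-th traversal of $e$, for $i\ge0$, the opponent starts a strategy for $G_{w[y^*]}$ that holds the expected $g$-payoff to at most $v^{w[y^*]}+\varepsilon2^{-i}$. Let $R_k$ be $y^*$ if $e$ is traversed at least $k$ times, and the $g$-payoff otherwise. Since $v^{w[y^*]}(s)\le y^*$, adding up the errors gives $\mathbb ER_k\le v^w(q)+2\varepsilon$ for all $k\ge1$. Plays with infinitely many traversals pay 0, so the $g$-payoff is at most $\lim_kR_k$. Bounded convergence gives (ii).

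**Case 2: $\mathrm{pr}(r)$ is even.** Let $v^w$ be the pointwise supremum of the set
$$\mathcal Y=\big\{Y\in[0,1]^Q:\ Y\text{ is $\alpha$-sustainable for }w\text{ and }Y\le v^{w[Y(s)]}\big\}.$$
This set contains $0$.

(i) It is enough to secure each $Y\in\mathcal Y$. Given $f$ and $\varepsilon$, put $f_k=2^{-k-2}f$ for $k\ge1$. For each $k$ choose two strategies, both with error $\varepsilon2^{-k}$:

- a strategy $\rho_k$ from Lemma A.4;
- a strategy $\sigma_k$ that secures $Y$ in $G_{w[Y(s)]}$ with budget $f_k$.

Since $f_k(T)/T^\alpha\to\infty$, there is $C_k\ge0$ such that the bounds of both strategies are at most $C_k+f_k$. Having fixed all $C_k$, choose $T_k$ with $f(T_k)\ge4(C_1+\dots+C_{k+1})$.

Player 1 plays in cycles. In cycle $k$ she follows $\rho_k$ for $T_k$ rounds, and then $\sigma_k$ until the next traversal of $e$.

Suppose that all segments obey their bounds. In cycle 1 we have $J_T\le2C_1+f(T)$. In cycle $k+1$ we have $T\ge T_k$, so
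$$J_T\le2(C_1+\dots+C_{k+1})+2\sum_if_i(T)\le f(T).$$
Thus the play obeys $2C_1+f$.

Put $R_0=Y(q)$. For $k\ge1$, let $R_k=0$ if a segment of the first $k$ cycles breaks its bound. Otherwise let $R_k$ be $Y(s)$ if cycle $k$ is completed, and the payoff if it is not.

If cycle $k$ begins and no bound has been broken, then $Y$ equals $R_{k-1}$ at its first state. The guarantees of $\rho_k$ and $\sigma_k$ then give $R_k$ conditional expectation at least $R_{k-1}-2\varepsilon2^{-k}$. On all other plays, $R_k=R_{k-1}$. Hence $\mathbb ER_k\ge Y(q)-2\varepsilon$ for all $k$.

A play that completes all cycles is winning. Therefore
$$\lim_kR_k\le\text{payoff}\cdot\mathbf 1(\text{the play obeys }2C_1+f),$$
and bounded convergence shows that $Y$ is secured.

(ii) Let $Y=V^w_g$. By Lemmas A.2 and A.1, $Y$ is $\alpha$-sustainable for $w$. The opponent can play nearly optimally for $G_{w[Y(s)]}$ until $e$ is traversed, and nearly optimally for $G_w$ afterwards. This gives $Y\le V_g^{w[Y(s)]}\le v^{w[Y(s)]}$. So $Y\in\mathcal Y$, and $Y\le v^w$. ∎

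*Proof of Theorem 5.2.* Let $\alpha_0<\dots<\alpha_m$ be the fractions in $[0,1]$ with denominator at most $N$. Let $v_i$ be the vector of Proposition A.5 for $(\alpha_i,\alpha_{i+1})$ and the empty exit function. Its entries are definable without parameters, so by (F1) they are computable algebraic numbers. Part 2 is (ii).

For part 1, take the strategy from (i). Whenever one more Joker would break the bound $C+f$, move the probability of the Jokers to an ordinary action. All outcomes now obey $C+f$. No prefix that obeys $C+f$ loses probability, so the probability of winning while obeying $C+f$ does not decrease. ∎

### A.3 Proof of Theorem 5.3

Call $U\subseteq Q$ *closed* if every state of $U$ has an action, possibly a Joker, all of whose possible successors lie in $U$. Let $G|U$ be the game on $U$ in which Player 1 has exactly these actions. Proposition A.5 applies to it.

**Lemma A.6.** *Let $f$ be a budget.*

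1. *The set $U$ of states where $f$ suffices is closed, and $f$ suffices everywhere in $G|U$.*
2. *Let $U$ be closed. If in $G|U$ Player 1 can guarantee $\Phi_f$ with probability at least $3/4$ from every state, then $f$ suffices everywhere in $U$.*

*Proof.* (1) Let $\sigma$ ensure $\Phi_f$ almost surely. Every prefix of an outcome has positive probability against some opponent, so the rest of $\sigma$ again ensures $\Phi_f$ almost surely. Hence all outcomes stay in $U$, and $\sigma$ uses only actions of $G|U$ along them.

(2) Let $\sigma_q$ be the given strategy from $q$. Follow it until the first history after which some opponent holds the rest of $\sigma_q$ to a probability of $\Phi_f$ below $1/2$. Then *reset*: start $\sigma_{q'}$ at the current state $q'$, under the same rule.

Fix an opponent, and let $p$ be the probability that a run of $\sigma_q$ is reset. Against $\sigma_q$ itself, this opponent could change to the spoiling strategy at that moment. So $3/4\le1-p+p/2$, that is, $p\le1/2$. Hence there are almost surely only finitely many resets.

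Along a run of $\sigma_q$ that is never reset, the conditional probability of $\Phi_f$ under $\sigma_q$ stays at least $1/2$. By Lévy's zero–one law, almost all such runs lie in $\Phi_f$. Since $\Phi_f$ ignores prefixes, the whole play lies in $\Phi_f$ almost surely. ∎

*Proof of Theorem 5.3.* Take one $N$ in Lemma A.1 for all the games $G|U$. Let $\alpha_0<\dots<\alpha_m$ be the corresponding fractions. Let $v_i^U$ be the vector of Proposition A.5 for $G|U$, the pair $(\alpha_i,\alpha_{i+1})$ and the empty exit function.

Define $\mathit{JExp}(q)$ as the least $\alpha_i$, with $i<m$, such that $v^U_i\equiv1$ for some closed $U\ni q$. If there is none, put $\mathit{JExp}(q)=1$ if Player 1 wins $G^D$ almost surely from $q$, and $\mathit{JExp}(q)=\infty$ otherwise. Almost-sure winning in finite concurrent parity games is decidable [dAH00], and Player 3's choice can be written as an extra move of Player 2. So $\mathit{JExp}(q)$ is computable.

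Let $\mathit{JExp}(q)=\alpha_i$. If $i<m$, part 1 follows from Proposition A.5(i) and Lemma A.6(2). If $i=m$, it follows from $J_T\le T$.

Part 2 is vacuous for $i=0$. Let $i>0$, and suppose that $f$ suffices at $q$ although $\liminf f(T)/T^{\alpha_i}=0$. Lemma A.6(1) and Proposition A.5(ii) give a closed $U\ni q$ with $v^U_{i-1}\equiv1$. This contradicts the definition of $\mathit{JExp}(q)$. ∎

### A.4 Proof of Theorem 6.1

Write $\alpha=(s-r)/s$ with integers $1\le r<s$. The states are $z_{r-1},z_r,\dots,z_s$, of priority 0, and a sink $\bot$ of priority 1. The moves are as follows.

- The state $z_s$ is a sink.
- At $z_l$ with $r\le l<s$, the players choose $a,x\in\{0,\dots,l\}$. The play moves to $z_{l-1}$ if $a=x$, moves to $z_{l+1}$ if $a=x+1$, and otherwise stays.
- At $z_{r-1}$, Player 2 chooses between $z_r$ and $\bot$. The only permitted Joker is $(z_{r-1},z_r)$.

We prove the claim at $z_r$. An almost-surely winning strategy always plays the Joker at $z_{r-1}$. So we may work in $G|U$ with $U=\{z_{r-1},\dots,z_s\}$, where every play is winning, and with the empty exit function.

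For $0<\kappa\le\frac12$, put $P(z_l)=\sum_{i=0}^{s-l-1}\kappa^i$. Then
$$0\le P<2,\qquad P(z_s)=0,\qquad P(z_r)\ge1,\qquad P(z_{l-1})-P(z_l)=\kappa^{s-l}.$$

**Sufficiency.** At $z_l$ with $r\le l<s$, let Player 1 choose $a$ with probability proportional to $\kappa^a$. Against $x<l$, the expected change of $P$ is a multiple of $\kappa^x\kappa^{s-l}-\kappa^{x+1}\kappa^{s-l-1}=0$. Against $x=l$, it is at most $\kappa^s$. The Joker lowers $P$ by $\kappa^{s-r}$.

Take $\kappa=\lambda^{1/s}$ with $\lambda$ small. For $\varepsilon\le1$, it follows that $1-\frac\varepsilon2P$ is a $(\lambda,\frac\varepsilon2\lambda^\alpha)$-potential for $Y\equiv1$. So $Y\equiv1$ is $\alpha$-sustainable. Letting $T\to\infty$ in Lemma A.4, Player 1 obeys $CT^\alpha$ forever with probability at least $3/4$, from every state. By Lemma A.6(2), $T^\alpha$ suffices. Hence so does every $f$ with $\liminf f(T)/T^\alpha>0$.

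**Necessity.** Take $\kappa=(2^{s+4}\lambda)^{1/s}$ with $\lambda$ small. At $z_l$ with $r\le l<s$, let Player 2 choose $x$ with probability $\eta_x$ proportional to $(\kappa/2)^{l-x}$. Then $\eta_x\ge\eta_0\ge\frac12(\kappa/2)^l$.

Against $a=0$, the expected change of $P$ is $\eta_0\kappa^{s-l}$. Against $a\ge1$, it is
$$\eta_a\kappa^{s-l}-\eta_{a-1}\kappa^{s-l-1}=\tfrac12\eta_a\kappa^{s-l}.$$
In both cases it is at least $2^{-l-2}\kappa^s\ge4\lambda$.

Let $h$ be a $(\lambda,u)$-potential, for any $Y$, with $u>\lambda+\kappa^{s-r}/2$. This inequality holds once $u/\lambda^\alpha$ is large. We claim that $h+P/2\le1$.

Otherwise $h+P/2$ has a maximum above 1 at some state $q$. Then $q\ne z_s$ and $h(q)>0$, so (1) applies at $q$. If $q=z_{r-1}$, the Joker increases $h+P/2$ by at least $u-\lambda-\kappa^{s-r}/2>0$. At any other $q$, playing the distribution from (1) against $\eta$ increases $h+P/2$ by at least $-\lambda+2\lambda>0$ in expectation. Both contradict maximality. This proves the claim, and so $h(z_r)\le\frac12$.

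If $\liminf f(T)/T^\alpha=0$, Lemma A.2 with $\beta=\alpha$ now gives $V^\emptyset_f(z_r)\le\frac12$. So $f$ does not suffice. ∎

### A.5 Proof of Theorem 6.2

Let $n=|Q|$. The states that a play visits infinitely often are exactly the states of some closed walk. So a winning play eventually visits only good states. This proves part 3.

**Part 1.** For a good state $z$, let $\mathrm{top}(z)$ be the largest even number that is the highest priority of a closed walk through $z$. Fix such a walk, the *tour* of $z$. All states on a tour are good. Let $\ell$ bound the lengths of the tours.

Player 1 reaches $Z$ with fewer than $n$ Jokers and stays there by ordinary actions. She interrupts this infinitely often, each time following the tour of the current state by Jokers. She starts the $k$-th tour at a time $T$ with $f(T)\ge k\ell$. Then $J_T\le n+f(T)$ for all $T$.

Let $I$ be the set of states that an outcome visits infinitely often. All of them are good. Let $d$ be the maximum of $\mathrm{top}$ on $I$, attained at $z^*$. Every priority in $I$ is at most $d$. Joining a closed walk that covers exactly $I$ to the tour of $z^*$ shows that $\mathrm{top}\equiv d$ on $I$. So all sufficiently late tours visit priority $d$, and the outcome is winning.

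**Part 2.** Player 1 can follow a winning play by Jokers alone. So every $f$ with $\liminf f(T)/T>0$ suffices.

For the converse, let $Z_0$ be the set of good states and $Z_{i+1}=Z_i\cap\mathit{CPre}(Z_i)$, so that $Z_n=Z$. Let Players 2 and 3 choose uniformly at random. There is $\delta>0$ such that every possible successor of a Player 1 action then has probability at least $\delta$.

Call a round *marked* if it uses a Joker or starts in a state that is not good. At a state of $Z_i\setminus Z_{i+1}$, every ordinary action leaves $Z_i$ with probability at least $\delta$. By induction on $i$, from a state outside $Z_i$, one of the next $i+1$ rounds is marked with probability at least $\delta^i$.

The play from $q$ never enters $Z$. Cut it into windows of $n+1$ rounds. Given the past, each window contains a marked round with probability at least $\delta^n$. By the strong law for bounded martingale differences, the marked rounds almost surely have lower density at least $\delta^n/(n+1)$. On a winning play, all but finitely many marked rounds use a Joker. So a sufficient budget has $\liminf f(T)/T>0$.

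**Complexity.** A state is good if and only if, for some even $d$, it lies in a strongly connected component of the subgraph of priorities at most $d$ that contains an edge and a state of priority $d$. The good states, the sets $Z_i$ and the two reachability tests are therefore computable in polynomial time. ∎
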